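# RATES OF CONVERGENCE OF VALUE ITERATION POLICIES FOR ALMOST EVERY BOUNDED COST

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Discounted Markov decision processes with a Borel state space, a compact action space in $\mathbb R^m$ and bounded costs are studied, with no assumption of convexity or of uniqueness of the optimal policy. Suppose that the transition law satisfies a dominated Lipschitz condition in the action, as every transition law does when the action space is finite. For a fixed discount factor $\alpha$ and initial distribution, it is proved that almost every continuous cost, in the sense of prevalence, satisfies a margin condition along its own optimal trajectories. For such a cost, the value iteration policies converge in mean at the rate $\alpha^n$ and their expected excess cost is $O(\alpha^{2n})$. Moreover, a policy that is greedy for a uniformly $\varepsilon$-accurate value function loses $O(\varepsilon^2)$, instead of the classical $O(\varepsilon)$. For compact, weakly continuous Euclidean models, without the Lipschitz condition, geometric convergence is obtained at almost every state for almost every $C^r$ cost. Inventory, additive-noise and deterministic systems illustrate the results.

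## 1. Introduction

The subject of this paper is the convergence of the value iteration policies $f_n$ of a discounted Markov decision process (MDP) to an optimal policy $f^*$.

Cruz-Suárez and Montes-de-Oca [3] proved, under continuity and compactness conditions, that $f_n\to f^*$ uniformly on compact sets when $f^*$ is unique. They interpreted this as the existence of an approximate forecast horizon. Their theorem gives no estimate of that horizon. Furthermore, outside convex models, both uniqueness and uniform convergence can fail on an open set of costs (see Example (4.4) below). It is therefore natural to ask whether, and how fast, the policies converge in a typical model.

Here the question is answered for bounded costs and a compact action space in $\mathbb R^m$. The main hypothesis, Assumption (2.2), says that the transition law is Lipschitz in the action, in a dominated sense. It requires no regularity in the state, and it always holds when there are finitely many actions. Fix the transition law, the discount factor $\alpha$ and an initial distribution $\nu$. Let $\mu^*$ be the discounted occupation measure of $f^*$. Then, for almost every bounded continuous cost,

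$$\int \sup_{j\ge n}|f_j-f^*|\,d\mu^*=O(\alpha^n),\qquad \int [V(f_n,\cdot)-V^*]\,d\nu=O(\alpha^{2n})$$

(see Theorem (3.8) and Lemma (3.3)). The second estimate is not special to value iteration: every policy that is greedy for a function uniformly within $\varepsilon$ of $V^*$ has expected excess cost $O(\varepsilon^2)$.

The theorem is quantitative. After a suitable random perturbation of size $\sigma$ of any given cost, the margin constant behind these estimates is of order $1/\sigma$ with high probability. It depends polynomially on $1/(1-\alpha)$, on $m$ and on the constant in Assumption (2.2), and on no other feature of the model.

For compact, weakly continuous Euclidean models there are three further results.

- Under Assumption (2.2) and a restriction on exact returns to a state, the same rates hold for almost every smooth cost (Theorem (3.12)). Both exponents are sharp in this setting.
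- Without Assumption (2.2), for almost every $C^r$ cost, $|f_n(x)-f^*(x)|=O(\alpha^{n/p})$ for all $p>r$ at almost every state (Theorem (5.1)).
- For Lipschitz dynamics, a fixed action set and almost every $C^r$ cost, the convergence is uniform on compact sets that avoid a set of positive codimension (Theorem (5.3)).

The unbounded costs and noncompact action sets allowed in [3] are not treated.

Earlier work on these questions is as follows.

For finite state spaces, see Shapiro [18] on forecast horizons and Morton and Wecker [15] on rates. In strongly convex models, the policy error is bounded by a multiple of the square root of the value error [13]. Generic uniqueness was obtained in [11] for finite state models, and [17] restores uniqueness in a family of discounted models by a perturbation. Genericity in the sense of Baire cannot give a rate (see Lemma (4.5)).

The classical bound for a greedy policy is linear in $\varepsilon$ [19]. Farahmand [5] and Hu, Kallus and Uehara [7] improved it under a margin condition, which [7] verifies for tabular models and certain linear ones. See [4] and [21] for other work on fast rates. Here the margin condition is a conclusion rather than a hypothesis.

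Random tie-breaking goes back to the isolation lemma [16] and its quantitative forms [1]. It is used for finite MDPs in [12], with a gap that deteriorates with the number of states. The present proof also borrows three ideas: the link between uniqueness and differentiability of the optimal value, as in Mañé [14]; its second order version in finite dimension [2]; and exponentially distributed perturbations [10].

Two difficulties arise on Borel spaces. A continuous perturbation cannot alter the cost at a single state, so its effect on future costs may cancel its immediate effect. Also, $\mu^*$ depends on the perturbation and may be singular. The first difficulty is handled by a colouring of the state space. The second is handled by showing that near-ties weighted by $\mu^*$ force the optimal value to be curved as a function of the cost.

Section 2 contains the preliminaries and Section 3 the main theorem. Examples are given in Section 4. Section 5 considers transition laws that need not satisfy Assumption (2.2).

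## 2. Preliminaries

Let $X$ be a Borel space and let $A\subset[0,1]^m$ be compact, with the maximum norm $|\cdot|$. The admissible sets $A(x)\subset A$ are nonempty and compact, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$. A discount factor $\alpha\in(0,1)$ and a probability measure $\nu$ on $X$ are fixed, and $H:=1/(1-\alpha)$.

The supremum norm is denoted by $\|\cdot\|$. Kernels act on functions as usual, so that $Qv(x,a)=\int v(y)Q(dy\mid x,a)$. Let $\mathbb F$ be the set of stationary policies, that is, of Borel selectors of $A(\cdot)$. For $f\in\mathbb F$ and a bounded Borel function $c$ on $\mathbb K$, put $P_f(\cdot\mid x)=Q(\cdot\mid x,f(x))$, $c_f(x)=c(x,f(x))$ and

$$V_c(f,x)=\sum_{t\ge0}\alpha^tP_f^tc_f(x).\tag{2.1}$$

The subscript $c$ is omitted when the cost is clear.

**Assumption (2.2).** There are a constant $L\ge1$ and a stochastic kernel $S$ on $X$ given $X$ such that, for all $x\in X$, $a,b\in A(x)$ and Borel $B\subset X$,

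$$Q(B\mid x,a)\le L\,S(B\mid x),\qquad |Q(B\mid x,a)-Q(B\mid x,b)|\le L|a-b|\,S(B\mid x).$$

Under this assumption, write $\Lambda:=HL$. For bounded Borel $v$,

$$|Qv(x,a)-Qv(x,b)|\le L|a-b|\;S|v|(x).\tag{2.3}$$

**Remark (2.4).** If $A$ is finite, every transition law satisfies Assumption (2.2), with $m=1$ and $L=|A|^2$. Identify the actions with points of $[0,1]$ at mutual distances at least $1/|A|$, and let $S(\cdot\mid x)$ be the average of $Q(\cdot\mid x,a)$ over $a\in A(x)$.

**Assumption (2.5).** $X$ is a compact subset of $\mathbb R^d$, the multifunction $x\mapsto A(x)$ is continuous, and $Qv$ is continuous on $\mathbb K$ for every continuous $v$.

At least one of these two assumptions will always be in force. Under Assumption (2.2), a cost is called *admissible* if it is bounded, Borel and lower semicontinuous in $a$. Under Assumption (2.5) alone, admissible means continuous.

**Definition (2.6).** A policy $g\in\mathbb F$ is *greedy* for $v$ if $g(x)$ minimizes $c(x,\cdot)+\alpha Qv(x,\cdot)$ for every $x$. The value iteration functions are $V_0=0$ and $V_n(x)=\min_a[c(x,a)+\alpha QV_{n-1}(x,a)]$. Any policy that is greedy for $V_{n-1}$ is denoted by $f_n$.

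**Lemma (2.7)** (see [6], Sections 8.3 and 8.5). *Let $c$ be admissible. The optimal value function $V^*$ is a bounded Borel solution of $V^*(x)=\min_a[c(x,a)+\alpha QV^*(x,a)]$. Greedy policies for $V_n$ and $V^*$ exist, and $f\in\mathbb F$ is optimal from every state if and only if it is greedy for $V^*$. Moreover, $\|V^*-V_n\|\le H\|c\|\alpha^n$. Under Assumption (2.5), $V^*$ is continuous whenever $c$ is.*

**Notation (2.8).** Let $f\in\mathbb F$, and let $u,\psi$ be bounded Borel functions on $\mathbb K$.

a. The occupation measure of $f$ is $\mu_f:=(1-\alpha)\sum_{t\ge0}\alpha^t\nu P_f^t$. Note that $\nu\le H\mu_f$.

b. $J(u,f):=\int u_f\,d\mu_f$ and $J(u):=\inf_{f\in\mathbb F}J(u,f)$. The function $u\mapsto J(u)$ is concave and 1-Lipschitz.

c. $\Delta_\psi(u,t):=2J(u)-J(u+t\psi)-J(u-t\psi)\ge0$. A superscript $x$ indicates that $\nu$ is the point mass at $x$.

d. $D_u^f(x,a):=u(x,a)-u(x,f(x))+\alpha[Qv(x,a)-Qv(x,f(x))]$, where $v=V_u(f,\cdot)$. This is linear in $u$. If $f$ is optimal for $c$, then $D_c^f$ is the discrepancy function $D:=c+\alpha QV^*-V^*\ge0$.

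**Lemma (2.9).** *Let $f,g\in\mathbb F$.*

a. $J(u,g)-J(u,f)=\int D_u^f(x,g(x))\,\mu_g(dx)$.

b. *If $f$ is optimal for $c$ and $t>0$, then* $\Delta_\psi(c,t)\ge t\,|J(\psi,g)-J(\psi,f)|-[J(c,g)-J(c)]$.

c. *Under Assumption (2.2),* $\int|f-g|\,d\mu_f\le\Lambda\int|f-g|\,d\mu_g$.

**Proof.** Part a is the well-known performance difference identity (see [9]). It follows by telescoping, since $D_u^f(\cdot,g(\cdot))=u_g+\alpha P_gv-v$ with $v=V_u(f,\cdot)$.

For part b, add the inequalities $J(c+t\psi)\le J(c+t\psi,f)$ and $J(c-t\psi)\le J(c-t\psi,g)$. Then do the same with $-\psi$.

For part c, take $u(x,a)=|f(x)-g(x)|$, which does not depend on $a$ and is at most 1. By (2.3), $|D_u^f(x,g(x))|\le\alpha HL|f(x)-g(x)|$. Now use part a and $1+\alpha HL\le\Lambda$. ∎

**Definition (2.10)** (see [8]). A property holds for *almost every* element of a Banach space if it holds on a Borel set $E$ with the following feature: there is a random element $Z$, with values in a separable subspace, such that $\mathbb P(c+Z\in E)=1$ for every $c$ in the space.

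In finite dimension this is the usual notion. In general, the sets so obtained are dense and are stable under countable intersections.

The next lemma bounds the curvature of $J$ at a randomly perturbed cost. It combines a Hardy–Littlewood maximal inequality with a summation argument of Stein and Weiss [20]. A *Laplace variable* is one with density $p(\theta)=\frac12e^{-|\theta|}$. Put

$$M_\psi^\sigma(u):=\sup_{0<t\le\sigma}\Delta_\psi(u,t)/t^2,$$

which is a lower semicontinuous function of $u$.

**Lemma (2.11).** *Let $\Psi$ be a family of $n$ bounded continuous functions on $\mathbb K$ such that $\sum_{\psi\in\Psi}|J(\psi,f)|\le w$ for all $f\in\mathbb F$. Let $c$ be admissible and let $c'=c+\sigma\sum_\psi\theta_\psi\psi$, where $\sigma>0$ and the $\theta_\psi$ are independent Laplace variables. Then, for $s>0$,*

$$\mathbb P\Big(\sum_{\psi\in\Psi}M_\psi^\sigma(c')\ge s\Big)\le\frac{60\,w\log(2n)}{\sigma s}.$$

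**Proof.** Let $h$ be a concave Lipschitz function on $\mathbb R$, and let $\omega=-h''$, a finite measure. Set

$$h^\sharp(\theta)=\sup_{0<t\le1}t^{-2}[2h(\theta)-h(\theta+t)-h(\theta-t)].$$

The bracket equals $\int(t-|y-\theta|)^+\omega(dy)$. Hence each point of the open set $\{h^\sharp>r\}$ lies in an open interval $I$ of length $|I|\le2$ with $\omega(I)>r|I|/2$. The density $p$ varies on $I$ by a factor of at most $e^2$, so $\int_Ip\,d\theta\le(2e^2/r)\int_Ip\,d\omega$.

Any compact subset of $\{h^\sharp>r\}$ is covered by finitely many such intervals, with no point in more than two of them. Integration by parts gives $\int p\,d\omega=\int p'h'\,d\theta\le\int p|h'|\,d\theta$. Since $4e^2<30$, a Laplace variable $\theta$ satisfies

$$\mathbb P(h^\sharp(\theta)>r)\le30\,\mathbb E|h'(\theta)|/r.$$

Apply this to $J(c')$ as a function of $\theta_\psi$, with the other variables fixed. Almost surely, $J$ has a two-sided derivative $\partial_\psi J(c')$ in every direction $\psi\in\Psi$, and

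$$\mathbb P(M_\psi^\sigma(c')>r)\le w_\psi/r,\qquad w_\psi:=30\,\mathbb E|\partial_\psi J(c')|/\sigma.$$

If $f$ is optimal for $c'$, then $J(c'+t\psi)\le J(c')+tJ(\psi,f)$ for all real $t$. Therefore $\partial_\psi J(c')=J(\psi,f)$ for every $\psi$, and $\sum_\psi w_\psi\le30w/\sigma$.

Finally, let $Y_\psi=(\min\{M_\psi^\sigma(c'),s\}-s/(2n))^+$. Then

$$\mathbb EY_\psi\le\int_{s/(2n)}^s(w_\psi/r)\,dr=w_\psi\log(2n).$$

On the event in the statement, $\sum_\psi Y_\psi\ge s/2$. Markov's inequality completes the proof. ∎

## 3. Rates of Convergence for Almost Every Cost

Assumption (2.2) holds throughout this section, except in Lemma (3.11). The following property takes the place of uniqueness.

**Definition (3.1).** An admissible cost has *margin constant* $M$ if

$$\int|g-f^*|\,d\mu_{f^*}\le M\varepsilon$$

for every optimal $f^*\in\mathbb F$, every $\varepsilon>0$ and every $g\in\mathbb F$ such that

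$$D(x,g(x))\le\varepsilon\,|g(x)-f^*(x)|\quad\text{for all }x\in X.\tag{3.2}$$

This is an averaged form of quadratic growth of $D(x,\cdot)$. For finite $A$ it yields the usual margin condition, as part d below shows.

**Lemma (3.3).** *Let $c$ have margin constant $M$, let $f^*$ be optimal, and let $\mu^*=\mu_{f^*}$.*

a. *Every optimal $g\in\mathbb F$ coincides with $f^*$ $\mu^*$-almost everywhere.*

b. *For every $n\ge1$,*

$$\int\sup_{j\ge n}|f_j-f^*|\,d\mu^*\le M\Lambda\|c\|\alpha^n,\qquad\int[V(f_n,\cdot)-V^*]\,d\nu\le MH\Lambda^3\|c\|^2\alpha^{2n}.$$

c. *If $v$ is Borel, $\|v-V^*\|\le\varepsilon$ and $g$ is greedy for $v$, then*

$$\int[V(g,\cdot)-V^*]\,d\nu\le MH\Lambda L^2\varepsilon^2.$$

d. *Let $A$ be finite, as in Remark (2.4). Define the forecast horizon $N^*(x)\le\infty$ as the least $N$ such that $f_j(x)=f^*(x)$ for all $j\ge N$. Then*

$$\mu^*\{x:D(x,a)\le\varepsilon\text{ for some }a\ne f^*(x)\}\le M|A|^2\varepsilon,\qquad\mu^*\{N^*>n\}\le M|A|\Lambda\|c\|\alpha^n.$$

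**Proof.** An optimal $g$ satisfies (3.2) for every $\varepsilon$, which gives part a.

If $g$ satisfies (3.2), then parts a and c of Lemma (2.9) give

$$\int[V(g,\cdot)-V^*]\,d\nu=H\int D(x,g(x))\,\mu_g(dx)\le H\varepsilon\Lambda\int|g-f^*|\,d\mu^*\le MH\Lambda\varepsilon^2.$$

If $g$ is greedy for $v$, then by (2.3)

$$D(x,g(x))\le\alpha[Q(V^*-v)(x,g(x))-Q(V^*-v)(x,f^*(x))]\le\alpha L\|V^*-v\|\,|g(x)-f^*(x)|.$$

This proves part c. It also shows that every $f_j$ with $j\ge n$ satisfies (3.2) with $\varepsilon=\Lambda\|c\|\alpha^n$. So does the policy which selects, at each $x$, the first of $f_n(x),\dots,f_{n'}(x)$ that is farthest from $f^*(x)$. Letting $n'\to\infty$ gives part b.

For part d, let $g(x)$ be the first $a\ne f^*(x)$ with $D(x,a)\le\varepsilon$, or $f^*(x)$ if there is none. Then (3.2) holds with $|A|\varepsilon$ in place of $\varepsilon$. Distinct actions are at distance at least $1/|A|$, so the first bound follows from Definition (3.1) and the second from part b. ∎

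The next lemma converts near-ties into curvature of $J$. For $f,g\in\mathbb F$, say that $\psi$ *detects $g$ at $x$* if

$$|D_\psi^f(x,g(x))|\ge\tfrac12|g(x)-f(x)|.$$

**Lemma (3.4).** *Let $f=f^*$ be optimal for $c$, and let $g$ satisfy (3.2). Let $E$ be the set of states at which a bounded Borel function $\psi$ detects $g$. Then, with $t=4\varepsilon$,*

$$\int_E|g-f|\,d\mu_f\le16\Lambda\varepsilon\,\Delta_\psi(c,t)/t^2.$$

**Proof.** Write $\delta=|g-f|$. Let $E^+$ be the part of $E$ where $D_\psi^f(x,g(x))\ge0$, and let $E^-=E\setminus E^+$. Let $g^\pm$ equal $g$ on $E^\pm$ and $f$ elsewhere. On $E^\pm$,

$$D^f_{c\mp t\psi}(x,g(x))\le(\varepsilon-t/2)\,\delta(x)=-\varepsilon\delta(x).$$

By parts a and c of Lemma (2.9),

$$J(c\mp t\psi)\le J(c\mp t\psi,f)-\varepsilon\int_{E^\pm}\delta\,d\mu_{g^\pm}\le J(c\mp t\psi,f)-\frac\varepsilon\Lambda\int_{E^\pm}\delta\,d\mu_f.$$

Since $J(c-t\psi,f)+J(c+t\psi,f)=2J(c)$, adding the two inequalities gives $\Delta_\psi(c,t)\ge(\varepsilon/\Lambda)\int_E\delta\,d\mu_f$. ∎

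It remains to build a family of detecting functions that depends on neither $f$ nor $g$.

**Notation (3.5).** a. Put

$$\beta:=\frac1{8\Lambda},\qquad T:=\lceil H\log(8\Lambda)\rceil,\qquad\eta:=\frac1{4TL^T}.$$

b. Let $\Gamma\subset[0,1]$ consist of $\lceil8\Lambda\rceil$ points such that every point of $[0,1]$ is within $\beta/2$ of $\Gamma$. Put $q:=m|\Gamma|$.

c. Put $U:=T^{-1}\sum_{t=1}^TS^t$ and $U'(B\mid x):=U(B\setminus\{x\}\mid x)$.

d. A Borel function $\varphi:X\to[0,1]$ *isolates* $x$ if $\varphi(x)=1$ and $U'\varphi(x)\le\eta$.

e. $\Psi(\varphi)$ is the family of the $q$ functions $\varphi(x)(a^i-b)$, where $1\le i\le m$ and $b\in\Gamma$. The superscript $i$ denotes a coordinate.

**Lemma (3.6).** *Let $f,g\in\mathbb F$, and let $\varphi:X\to[0,1]$ be Borel with $\varphi(x)=1$. Suppose that either*

a. *$\varphi$ isolates $x$, or*

b. *there is $\bar a\in A$ such that $|f-\bar a|\le\beta/2$ on $\{\varphi>0\}$.*

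*Then some $\psi\in\Psi(\varphi)$ detects $g$ at $x$.*

**Proof.** Choose $i$ with $|g^i(x)-f^i(x)|=|g(x)-f(x)|=:\delta$. Choose $b\in\Gamma$ within $\beta/2$ of $f^i(x)$ in case a, and of $\bar a^i$ in case b. Let $\psi(y,a)=\varphi(y)(a^i-b)$ and $w=\varphi\,1_{\{|f^i-b|>\beta\}}$.

In case a, $w(x)=0$, so $Uw(x)\le U'\varphi(x)\le\eta$. In case b, $w=0$. Since $|\psi_f|\le\beta+w$ and $P_f\le LS$,

$$L\,S|V_\psi(f,\cdot)|(x)\le\Lambda\beta+\Lambda\alpha^T+\sum_{t=1}^TL^tS^tw(x)\le\tfrac18+\tfrac18+TL^T\eta=\tfrac12.$$

Now $|\psi(x,g(x))-\psi(x,f(x))|=\delta$. By (2.3), the remaining term of $D_\psi^f(x,g(x))$ is at most $\delta/2$ in absolute value. ∎

**Lemma (3.7).** *Let $\lambda$ be a probability measure on $X$, let $Y\subset X$ be Borel, and let $0<\zeta<1$. Put $N=\lceil16/(\eta\zeta)\rceil$. There are continuous functions $\varphi_1,\dots,\varphi_N:X\to[0,1]$, with disjoint supports, such that*

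$$\lambda\{x\in Y:\text{no }\varphi_j\text{ isolates }x\}\le\zeta,\qquad\int_{X\setminus Y}\sum_j\varphi_j\,d\lambda\le\zeta.$$

**Proof.** Consider the finite partition generated by the first $k$ sets of a countable base of $X$, and let $C(x)$ be the cell that contains $x$. As $k\to\infty$, $C(x)$ decreases to $\{x\}$, and so $U'(C(x)\mid x)\to0$. Fix $k$ such that $U'(C(x)\mid x)\le\eta/4$ outside a set of $\lambda$-measure at most $\zeta/4$.

Give each cell one of $N$ colours, independently and uniformly. For each $x$, the other cells with the colour of $C(x)$ have expected $U'(\cdot\mid x)$-measure at most $1/N$. This measure exceeds $\eta/4$ with probability at most $4/(\eta N)\le\zeta/4$.

Let $W_j$ be the union of the cells of colour $j$. By averaging, there is a colouring for which the disjoint sets

$$B_j=\{x\in Y\cap W_j:U'(W_j\mid x)\le\eta/2\}$$

cover $Y$ up to $\lambda$-measure $\zeta/2$. Choose compact sets $F_j\subset B_j$ with $\sum_j\lambda(B_j\setminus F_j)\le\zeta/4$.

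Let $\varphi_j=(1-\operatorname{dist}(\cdot,F_j)/r)^+$, or $\varphi_j=0$ if $F_j$ is empty. As $r\downarrow0$, the supports become disjoint and $\varphi_j\downarrow1_{F_j}$. On $F_j$, the function $U'\varphi_j$ therefore decreases to a limit not exceeding $\eta/2$. Thus both $\sum_j\lambda\{x\in F_j:U'\varphi_j(x)>\eta\}$ and $\int_{X\setminus Y}\sum_j\varphi_j\,d\lambda$ tend to zero. Take $r$ so small that both are at most $\zeta/4$. ∎

The main theorem can now be proved.

**Theorem (3.8).** *Suppose that Assumption (2.2) holds. There are a constant $K$, bounded by a universal polynomial in $m$, $L$ and $H$, and a random function $Z$ on $\mathbb K$ with the following properties.*

a. *$Z$ is bounded, continuous and affine in the action, and $\mathbb E\|Z\|\le1$. Its law depends on the model and on $\nu$, but not on the cost.*

b. *For every admissible $c$ and all $\sigma,s>0$, the cost $c+\sigma Z$ has margin constant $s$ with probability at least $1-K/(\sigma s)$.*

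*Moreover, almost every bounded continuous cost on $\mathbb K$ has a finite margin constant, and hence satisfies the conclusions of Lemma (3.3).*

**Proof.** *Step 1: covering the states.* Let $\lambda=\sum_{t\ge0}2^{-t-1}\nu S^t$, $k=\lceil3H\rceil$ and $\zeta=(2L)^{-k}/64$. Then $\nu P_f^t\le2(2L)^t\lambda$ and $\alpha^k\le1/16$.

Suppose that $0\le w\le1$ and $\int w\,d\lambda\le2\zeta^l$, where $l\ge1$. Splitting the series for $\mu_f$ at $t=kl$ gives

$$\int w\,d\mu_f\le4\cdot64^{-l}+16^{-l}\le8^{-l}\qquad\text{for every }f\in\mathbb F.$$

The bound $8^{-l}$ holds trivially for $l=0$.

Put $Y_0=X$. For $l=1,2,\dots$, apply Lemma (3.7) to $Y_{l-1}$ and $\zeta^l$, obtaining functions $\varphi_{l,j}$. Let $Y_l$ be the set of points of $Y_{l-1}$ that none of them isolates. Then $\lambda(Y_l)\le\zeta^l$ and $\int\sum_j\varphi_{l,j}\,d\lambda\le2\zeta^{l-1}$.

Let $\Psi_l$ be the union over $j$ of the families $\Psi(\varphi_{l,j})$, and let $\kappa=\log(34q/(\eta\zeta))$. For all $l\ge1$ and $f\in\mathbb F$,

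$$\mu_f(Y_{l-1})\le8^{1-l},\qquad\sum_{\psi\in\Psi_l}|J(\psi,f)|\le q\,8^{1-l},\qquad\sum_{\psi\in\Psi_l}|\psi|\le q,\qquad\log(2|\Psi_l|)\le l\kappa.\tag{3.9}$$

*Step 2: the perturbation.* With independent Laplace variables $\theta_{l,\psi}$, define

$$Z=\sum_{l\ge1}\sigma_l\sum_{\psi\in\Psi_l}\theta_{l,\psi}\,\psi,\qquad\sigma_l=\frac1{2^{l+1}ql\kappa}.$$

One has $\mathbb E\max_{\psi\in\Psi_l}|\theta_{l,\psi}|\le1+\log|\Psi_l|\le2l\kappa$. By (3.9), the $l$-th term of the series has expected norm at most $2^{-l}$. Hence the series converges uniformly almost surely, and part a holds.

*Step 3: a margin constant.* For admissible $c$, define

$$M(c)=16\Lambda\sum_{l\ge1}\sum_{\psi\in\Psi_l}M_\psi^{\sigma_l}(c)+4\sum_{l\ge1}\frac{8^{1-l}}{\sigma_l}.\tag{3.10}$$

It will be shown that $M(c)$, when finite, is a margin constant of $c$. Let $f=f^*$ be optimal and let $g$ satisfy (3.2). By Lemma (3.6a), at every point of $Y_{l-1}\setminus Y_l$ some $\psi\in\Psi_l$ detects $g$. If $4\varepsilon\le\sigma_l$, Lemma (3.4) gives

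$$\int_{Y_{l-1}\setminus Y_l}|g-f|\,d\mu_f\le16\Lambda\varepsilon\sum_{\psi\in\Psi_l}M_\psi^{\sigma_l}(c).$$

If $4\varepsilon>\sigma_l$, the same integral is at most $8^{1-l}\le4\varepsilon\,8^{1-l}/\sigma_l$. Since $\mu_f(\bigcap_lY_l)=0$, summing over $l$ yields $\int|g-f|\,d\mu_f\le M(c)\varepsilon$.

*Step 4: the distribution of $M(c+Z)$.* Condition on the terms of $Z$ other than the $l$-th. Lemma (2.11) and (3.9) give

$$\mathbb P\Big(\sum_{\psi\in\Psi_l}M_\psi^{\sigma_l}(c+Z)\ge2^{-l}s\Big)\le\frac{960\,q^2\kappa^2\,l^22^{-l}}s.$$

As $\sum_ll^22^{-l}=6$, the double sum in (3.10), evaluated at $c+Z$, exceeds $s$ with probability at most $5760\,q^2\kappa^2/s$. The last term of (3.10) equals $64q\kappa\sum_ll4^{-l}$, which is less than $29q\kappa$.

Take $K=2\cdot10^5\Lambda q^2\kappa^2$. For $s>K$, the event $M(c+Z)>s$ forces the double sum to exceed $s/(32\Lambda)$. Therefore

$$\mathbb P(M(c+Z)>s)\le K/s,$$

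and this is trivial for $s\le K$. By their definitions, $q$ and $\kappa$ are polynomially bounded in $m$, $L$ and $H$, and so is $K$.

This proves part b for $\sigma=1$. The general case follows because $c+\sigma Z=\sigma(c/\sigma+Z)$, and multiplying a cost by $\sigma$ divides its margin constant by $\sigma$. Finally, $M$ is lower semicontinuous, so $\{M<\infty\}$ is a Borel set as required in Definition (2.10). ∎

The perturbation just constructed is adapted to the model and need not be smooth. Under Assumption (2.5) there is a fixed analytic alternative. Write $z=(x,a)\in\mathbb R^{d+m}$ and put

$$Z_0(z)=\sum_j\theta_j\,z^j/j!,$$

where $j$ runs over the multi-indices and the $\theta_j$ are independent standard normal variables. Almost surely, $Z_0$ is an entire function. For an integer $r\ge1$, let $C^r$ be the Banach space of $r$ times continuously differentiable functions on a closed cube that contains $\mathbb K$.

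**Lemma (3.11).** *Suppose only that Assumption (2.5) holds, and let $c$ be continuous.*

a. *For every polynomial $\psi$, every $\sigma>0$ and every $\nu$, almost surely $\sup_{t>0}\Delta_\psi(c+\sigma Z_0,t)/t^2<\infty$.*

b. *If two actions are optimal at $x$, there are a monomial $\psi$ and an integer $k\ge1$ such that $\Delta_\psi^x(c,t)\ge t/k$ for all $t>0$.*

**Proof.** a. On each line parallel to $\psi$, the function $J$ is concave and Lipschitz. By Lebesgue's theorem on monotone functions, the supremum is finite at almost every point of the line. Condition on the $\theta_j$ with $|j|>\deg\psi$. The remaining coefficients have a joint density, so Fubini's theorem applies.

b. There are optimal $f,g\in\mathbb F$ with $f(x)\ne g(x)$. Starting from $x$, the state-action occupation measure of $f$ has an atom at $(x,f(x))$. That of $g$ is carried by the graph of $g$, and so has no atom there. These two measures on the compact set $\mathbb K$ are different, so some monomial has different integrals under them. Apply Lemma (2.9b). ∎

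**Theorem (3.12).** *Suppose that Assumptions (2.2) and (2.5) hold, that $S$ is weakly continuous, and that*

$$X_0:=\{x:S^t(\{x\}\mid x)>0\text{ for some }t\ge1\}$$

*is at most countable. Then, for every continuous $c$ and every $\sigma>0$, the cost $c+\sigma Z_0$ almost surely has a finite margin constant. The same is true of almost every cost in $C^r$.*

**Proof.** Let $c'=c+\sigma Z_0$. By Lemma (3.11), the following two statements hold almost surely.

(i) $\sup_t\Delta_\psi(c',t)/t^2<\infty$ for all $\psi=P(x)(a^i-b)$, where $P$ is a polynomial with rational coefficients and $b\in\Gamma$.

(ii) $\sup_t\Delta^y_\psi(c',t)/t^2<\infty$ for every monomial $\psi$ and every $y\in X_0$. In particular, each $y\in X_0$ has a unique optimal action.

Conditions (i) and (ii) define a Borel set of costs. It suffices to show that they imply a finite margin constant.

To each $y\in X$ attach an open neighbourhood $O_y$ and a continuous $\varphi_y:X\to[0,1]$, equal to 1 on $O_y$, as follows.

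If $y\notin X_0$, some closed ball $B$ around $y$ has $U(B\mid y)<\eta$. By weak continuity, $U(B\mid x)<\eta$ for $x$ near $y$. Take $\varphi_y$ supported in $B$, and take $O_y$ so small that $\varphi_y$ isolates all its points.

If $y\in X_0$, then (ii) and the continuity of $D$ on the compact set $\mathbb K$ give a ball around $y$ on which all optimal actions are within $\beta/2$ of the optimal action at $y$. Take $\varphi_y$ supported in that ball.

Finitely many sets $O_y$ cover $X$. By Lemma (3.6), for every optimal $f$, every $g\in\mathbb F$ and every $x$, one of the corresponding functions $\psi=\varphi_y\cdot(a^i-b)$ detects $g$ at $x$.

Replace $\varphi_y$ by a rational polynomial within $1/(8\Lambda)$ of it on $X$, obtaining $\psi'$. By (2.3),

$$|D^f_{\psi-\psi'}(x,g(x))|\le\frac{1+\Lambda}{8\Lambda}\,|g(x)-f(x)|\le\tfrac14|g(x)-f(x)|.$$

Thus $2\psi'$ detects $g$ wherever $\psi$ does. Summing the bound of Lemma (3.4) over the finitely many functions $2\psi'$, and using (i), gives a finite margin constant. ∎

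## 4. Examples

The first example is the inventory system of [3], with no convexity imposed on the cost.

**Example (4.1).** Let $X=A=[0,1]$, $A(x)=[0,1-x]$ and

$$x_{t+1}=(x_t+a_t-\xi_t)^+.$$

Suppose that the demands $\xi_t\ge0$ are i.i.d., with a density $\rho$ that is bounded and Lipschitz on $\mathbb R$. The law $Q(\cdot\mid x,a)$ has mass $\mathbb P(\xi_0\ge x+a)$ at 0 and density $\rho(x+a-y)$ on $(0,1]$.

Let $S(\cdot\mid x)$ be the average of the point mass at 0 and Lebesgue measure on $[0,1]$. Assumption (2.2) holds with $L=2\max\{1,\|\rho\|,\operatorname{Lip}\rho\}$. Hence Theorem (3.8) applies, also to costs with a fixed ordering charge. Assumption (2.5) holds and $X_0=\{0\}$, so Theorem (3.12) applies as well.

**Example (4.2).** Let $X=\mathbb R^d$ with the Euclidean norm, let $A(x)=A$, and consider

$$x_{t+1}=F(x_t,a_t)+\xi_t.$$

Here $F$ is Borel and $|F(x,a)-F(x,b)|\le\ell|a-b|$. Suppose that the i.i.d. noise has a $C^1$ density $\rho$ for which

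$$\bar\rho(y)=\sup_{|w|\le\ell}(\rho+\ell|\nabla\rho|)(y+w)$$

is integrable, as is the case for nondegenerate Gaussian noise. Fix $\bar a\in A$. By the mean value theorem, Assumption (2.2) holds with $L=\int\bar\rho$ and $S(dy\mid x)=L^{-1}\bar\rho(y-F(x,\bar a))\,dy$.

**Example (4.3).** Let $A$ be finite and $x_{t+1}=F(x_t,a_t)$. Theorem (3.8) applies to every Borel $F$, including discontinuous and chaotic ones.

Suppose in addition that $X\subset\mathbb R^d$ is compact, $A(x)=A$, $F$ is continuous, and every composition of the maps $F(\cdot,a)$ has at most countably many fixed points. Then Theorem (3.12) applies, with $S$ as in Remark (2.4).

The next example shows that the exponents cannot be improved, and that "almost every" cannot be replaced by "Baire generic".

**Example (4.4).** Let $X=[0,1]\cup\{2,3\}$ and $A(x)=A=\{0,1\}$, and let $\nu$ be Lebesgue measure on $[0,1]$. The states 2 and 3 are absorbing. From $x\in[0,1]$, action $a$ leads to $2+a$. The hypotheses of Theorem (3.12) hold. For $x\in[0,1]$, put

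$$u(x)=c(x,1)-c(x,0),\qquad\tau=\alpha H[\min_ac(2,a)-\min_ac(3,a)].$$

Let $\mathcal O$ be the open set of continuous costs with $\tau\ne0$ and $u(0)<\tau<u(1)$.

**Lemma (4.5).** a. *For every $c\in\mathcal O$, the optimal policy is not unique, and $f_n$ does not converge uniformly to any optimal policy.*

b. *If $c\in\mathcal O$ and $u$ is $\ell$-Lipschitz, then for all large $n$*

$$\nu\{f_n\ne f^*\}\ge|\tau|\alpha^{n-1}/\ell,\qquad\int[V(f_n,\cdot)-V^*]\,d\nu\ge\tau^2\alpha^{2n-2}/(2\ell).$$

c. *For any positive sequence $r_n\to0$, the costs with $\limsup_n\nu\{f_n\ne f^*\}/r_n=\infty$ form a residual subset of $\mathcal O$.*

**Proof.** At $x\in[0,1]$, the policy $f^*$ compares $u(x)$ with $\tau$, while $f_n$ compares it with $\tau(1-\alpha^{n-1})$. Let $I_n$ be the set where $u$ lies strictly between these two numbers. On $I_n$ the two policies differ, and $f_n$ has excess cost $|u-\tau|$.

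By the intermediate value theorem, $u$ takes the value $\tau$ and $I_n$ is nonempty for large $n$. This gives part a.

In part b, the image of $\nu$ under $u$ dominates $1/\ell$ times Lebesgue measure on $[u(0),u(1)]$. Both bounds follow by integration.

For part c, let $\mathcal O_k$ consist of the $c\in\mathcal O$ with $\nu(I_n)>kr_n$ for some $n\ge k$. This set is open, by Fatou's lemma. To see that it is dense, fix a short interval around a point where $u=\tau$. For all large $n$, a uniformly small change of $c(\cdot,1)$ on $[0,1]$ makes $u$ equal to $\tau(1-\alpha^{n-1}/2)$ on that interval, whose length exceeds $kr_n$. Now take the intersection of the sets $\mathcal O_k$. ∎

**Remark (4.6).** With a continuum of actions, some hypothesis such as Assumption (2.2) is needed for the quadratic bound of Lemma (3.3c). Let $X=A=A(x)=[0,1]$ and $x_{t+1}=a_t$. Take any continuous cost for which some action is not optimal at the initial state $x$.

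For every small $\varepsilon$ there is an action $b$ with $D(x,b)=\alpha\varepsilon/2$. A greedy policy for $V^*-\varepsilon1_{\{b\}}$ chooses $b$ at $x$, and so loses at least $\alpha\varepsilon/2$.

## 5. Remarks on General Transition Laws

In this section Assumption (2.2) is dropped, so deterministic systems with a continuum of actions are included. Geometric convergence of the policies still holds at almost every state.

**Theorem (5.1).** *Suppose that Assumption (2.5) holds, and let $r\ge1$ be an integer. For almost every cost in $C^r$, at $\nu$-almost every $x$, the optimal action $f^*(x)$ is unique and*

$$|f_n(x)-f^*(x)|=O(\alpha^{n/p})\qquad\text{for every }p>r.$$

*The implied constant may depend on the cost, on $x$ and on $p$.*

For $r=2$, the rate is arbitrarily close to the rate $\alpha^{n/2}$ that the square root bound gives in strongly convex models.

**Proof.** Use the maximum norm on $\mathbb R^{d+m}$. Let $\chi:\mathbb R^{d+m}\to[0,1]$ be smooth, with $\chi(z)=1$ for $|z|\le1/2$ and $\chi(z)=0$ for $|z|\ge1$. Let $\Psi_l$ now consist of the functions $\chi(2^lz-j)$, $j\in\mathbb Z^{d+m}$, that do not vanish identically on $\mathbb K$. Then $\sum_{\psi\in\Psi_l}\psi\le3^{d+m}$ and $\log(2|\Psi_l|)=O(l)$.

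Define $Z$ as in Step 2 of Theorem (3.8), with $\sigma_l=2^{-rl}l^{-3}$. The $l$-th term has expected $C^r$ norm $O(l^{-2})$, so $Z\in C^r$ almost surely.

Fix $c\in C^r$ and $x\in X$, and put $c'=c+Z$. Apply Lemma (2.11) with initial state $x$ and $s=l^3/\sigma_l$. The resulting probabilities are $O(l^{-2})$. By the Borel–Cantelli lemma, almost surely, for all large $l$,

$$\Delta_\psi^x(c',t)\le l^3t^2/\sigma_l\qquad(\psi\in\Psi_l,\ 0<t\le\sigma_l).\tag{5.2}$$

This property is Borel in $(x,c')$. By Fubini's theorem, almost every cost has it at $\nu$-almost every $x$. Fix such a cost $c'$, such a state $x$ and an optimal $f^*$. In the rest of the proof, $J$ refers to the initial state $x$.

Let $a\in A(x)$ with $\delta:=|a-f^*(x)|>0$. Let $g$ be $f^*$ with its value at $x$ changed to $a$. By Lemma (2.9a), $J(c',g)-J(c')\le D(x,a)$. For each $l$, choose $\psi_l\in\Psi_l$ with $\psi_l(x,a)=1$, so that $J(\psi_l,g)\ge1/H$.

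Suppose that (5.2) holds for $l$ and that $J(\psi_l,f^*)\le1/(2H)$. Then Lemma (2.9b), with $t=\sigma_l/(4Hl^3)$, gives

$$D(x,a)\ge\frac t{2H}-\frac{l^3t^2}{\sigma_l}=\frac{2^{-rl}}{16H^2l^6}.$$

The state-action occupation measure of $f^*$ has no atom at $(x,a)$. Hence $J(\psi_l,f^*)\to0$ as $l\to\infty$, and $D(x,a)>0$. This proves uniqueness.

Now choose $l$ with $2^{2-l}\le\delta<2^{3-l}$. The support of $\psi_l$ lies in the punctured ball $\{z:0<|z-(x,f^*(x))|\le2\delta\}$, whose occupation measure tends to zero with $\delta$. The displayed bound therefore applies whenever $\delta$ is small enough.

Away from $f^*(x)$, the continuous function $D(x,\cdot)$ is bounded below by a positive constant. Consequently, for each $p>r$ there is $\kappa_p>0$ such that

$$D(x,a)\ge\kappa_p|a-f^*(x)|^p\qquad\text{for all }a\in A(x).$$

Finally, $D(x,f_n(x))\le2\alpha\|V^*-V_{n-1}\|\le2H\|c'\|\alpha^n$. ∎

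The last result describes what remains of the uniform convergence in [3] when uniqueness is not assumed.

**Theorem (5.3).** *Suppose that Assumption (2.5) holds with $A(x)=A$. Suppose also that the Wasserstein-1 distance between $Q(\cdot\mid x,a)$ and $Q(\cdot\mid y,a)$ is at most $\ell|x-y|$ for all $x,y,a$. Let $\gamma\in(0,1]$ satisfy $\alpha\ell^\gamma<1$.*

*Then, for almost every cost in $C^r$, the set $\Sigma$ of states with more than one optimal action has Hausdorff dimension at most $d-\gamma$. Moreover, $f_n\to f^*$ uniformly on every compact subset of $X\setminus\Sigma$.*

**Proof.** Let $[\cdot]$ denote the $\gamma$-Hölder seminorm in $x$, taken uniformly in $a$. Coupling and Jensen's inequality give $[V_n]\le[c]+\alpha\ell^\gamma[V_{n-1}]$. Hence $[V^*]\le[c]/(1-\alpha\ell^\gamma)$.

Let $c'=c+Z_0$ with $c\in C^r$. By Lemma (3.11b), $\Sigma$ is contained in the countable union of the sets

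$$\Sigma_{\psi,k}=\{x:\Delta_\psi^x(c',t)\ge t/k\text{ for all }t>0\},$$

where $\psi$ is a monomial and $k\ge1$. Fix $\psi$, $k$ and an integer $R$. On the event $[c']\le R$, the functions $x\mapsto\Delta_\psi^x(c',t)$ with $t\le1$ have a common Hölder constant $C_R>0$.

Integrating the formula for second differences in the proof of Lemma (2.11) gives

$$\int_{\mathbb R}\Delta_\psi^x(u+s\psi,t)\,ds\le2\|\psi\|t^2$$

for every continuous $u$. The coefficient of $\psi$ in $Z_0$ has a bounded density. Hence $\mathbb E\Delta_\psi^x(c',t)\le C_\psi t^2$, uniformly in $x$.

Partition $X$ into $O(2^{jd})$ pieces of diameter at most $2^{-j}$, and select a point in each. For large $j$, let $t=2kC_R2^{-j\gamma}\le1$. Let $N_j$ count the selected points $x$ with $\Delta_\psi^x(c',t)\ge t/(2k)$. On the event $[c']\le R$, every piece that meets $\Sigma_{\psi,k}$ is counted.

Markov's inequality gives $\mathbb EN_j=O(2^{j(d-\gamma)})$. By Fatou's lemma, almost surely

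$$\liminf_j2^{-j(d-\gamma)}N_j<\infty.$$

These countably many conditions define a Borel set of costs. On it, every $\Sigma_{\psi,k}$ has finite $(d-\gamma)$-dimensional Hausdorff measure, which proves the first assertion.

The second assertion follows by a compactness argument of the kind used in [3]. Let $x_j\to x\notin\Sigma$ and $n_j\to\infty$. Then $D(x_j,f_{n_j}(x_j))\to0$ and $D(x_j,f^*(x_j))=0$. The function $D$ is continuous, and $D(x,\cdot)$ has a single zero. Hence both $f_{n_j}(x_j)$ and $f^*(x_j)$ converge to $f^*(x)$, which gives uniform convergence on compact subsets of $X\setminus\Sigma$. ∎

**Remark (5.4).** For $\gamma=1$, the bound $d-1$ is attained on an open set of costs. It suffices to take the product of Example (4.4) with $d-1$ state coordinates that never change. Sharpness for $\gamma<1$, and sharpness of the exponent in Theorem (5.1), are not claimed.
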